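# Trading information for restraint in General Lotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should a competitor reveal its strength before its opponent arms, or while the opponent is arming? We study a General Lotto game in which a signaler has a private budget and an adversary acquires costly resources. Unlike in earlier work, acquisition takes time, and the signaler can commit to messages that depend on the build-up it has observed. For every prior on positive budgets and every cost, we show that there is an optimal policy that never bluffs. It announces the true budget once, at a chosen date, provided that the adversary has not begun to arm. This policy strictly outperforms every signal sent in advance, unless the budget is already known or the adversary is already deterred. We construct it explicitly for arbitrary priors on a compact interval of positive budgets when resources are cheap, and for two budget types when the high type deters on its own. If the budget becomes public when the contest begins, the construction is optimal for all priors and costs.

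## 1. Introduction

Information about one's capabilities has two uses in a conflict. It can change what an adversary believes, which is the subject of Bayesian persuasion [Kamenica and Gentzkow, 2011]. It is also valuable to the adversary, and so it can be offered in exchange for something. A state may open its arsenal to inspection on the condition that a rival holds back its own program. Such an offer has a price, because the rival can use what it learns if a conflict follows [Coe and Vaynman, 2020].

Paarporn and Brown [2022] studied the first use in General Lotto games. A signaler with a high or low budget sends one noisy signal. An adversary then makes a public investment in resources, and the two compete. Among policies that always report a high budget truthfully, the best one either says nothing or bluffs as often as deterrence allows. None of these policies helps unless the high budget would deter the adversary on its own.

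In this paper, we ask what happens if the investment takes time and the signaler can speak while it is under way. The adversary has ample time, so the new model takes no option away from it. However, an adversary that waits for news gives up the ability to build a large force. This lets the signaler pay for restraint with information.

Throughout, the signaler can commit to its policy, and ties in the adversary's decision are broken in the signaler's favor. We obtain the following results.

- For every prior on positive budgets and every cost, one truthful, conditional announcement is optimal. The optimal payoff is given by a linear program over the joint law of the budget and the announcement date. It strictly exceeds the payoff of every one-shot policy if and only if the budget is uncertain and silence does not deter (Theorem 4.1).
- With two budget types, a fixed announcement date is optimal when resources are cheap, and also when the high type deters on its own. The latter range contains every instance in which Paarporn and Brown found a benefit, provided the low budget is positive (Theorem 4.2).
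- For an arbitrary prior, we construct an announcement rule from a monotone shadow price. It is optimal when the prior has compact support in $(0,\infty)$ and resources are cheap. It is optimal without these restrictions if the budget is exposed when the contest begins (Theorem 4.3).

For example, if the budget is uniform on $(0,A_{\max})$, the optimal policy improves on silence by exactly one third at all sufficiently low costs.

**Related works:** Paarporn et al. [2021a] solved the Lotto game with two budget types that underlies the model of Paarporn and Brown. Other multi-stage Lotto models let a player announce allocations or deploy resources early [Paarporn et al., 2021b; Chandan et al., 2022]. Disclosure has also been designed for contests [Zhang and Zhou, 2016] and for deterrence [Sawada et al., 2026]. We know of no Lotto model in which disclosure responds to the opponent's build-up.

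The idea of using later information as a reward comes from dynamic information design [Ely and Szydlowski, 2020; Ball, 2023]. Three papers are particularly close to ours. Koh and Sanguanmoo [2022] show that a designer who values the receiver's waiting time can reveal the state fully at stopping and leave the receiver no surplus. Our Lemmas 5.2–5.4 adapt their idea. Liu [2021] finds conditions under which maximally delayed full disclosure best motivates effort, and the policy in Theorem 4.2 has that form. Koh et al. [2024] reduce general stopping problems to programs with nested obedience constraints. They characterize optima by a time-dependent multiplier, which they find in applications by conjecturing the support of the solution. Our verification step uses a multiplier of this kind.

In our setting, the receiver controls a whole investment path, and disclosure directly harms the sender in the contest that follows. We show that full disclosure is nevertheless optimal and determine exactly when timing helps. In Theorem 4.3 we construct both the multiplier and the policy, with no assumption on the shape of the prior.

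## 2. Preliminaries on General Lotto games

### 2.1 Complete information Lotto games

Players $\mathcal A$ and $\mathcal B$ contest $n$ battlefields with values $v_j>0$ and total value $\phi=\sum_j v_j$. A player with budget $b$ picks a distribution from $\mathbb F(b)$, the set of laws of random vectors $x\in\mathbb R^n_{\ge0}$ with $\mathbb E\sum_j x_j\le b$. The draws are independent. Player $\mathcal B$ receives
$$u_{\mathcal B}(F_{\mathcal A},F_{\mathcal B})=\sum_j v_j\Pr(x_{\mathcal B,j}>x_{\mathcal A,j}),$$
and $\mathcal A$ receives $\phi-u_{\mathcal B}$.

**Theorem 2.1** ([Hart, 2008; Kovenock and Roberson, 2021]). *If $\mathcal A$ has budget $a>0$ and $\mathcal B$ has budget $b\ge 0$, the value of the game to $\mathcal B$ is*
$$g(a,b)=\phi\cdot\begin{cases} \dfrac{b}{2a}, & b\le a,\\[2mm] 1-\dfrac{a}{2b}, & b>a.\end{cases}$$

Player $\mathcal B$ will pay $c>0$ per unit of resources. Its *net payoff* and *marginal return* are
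$$N(a,b)=g(a,b)-cb,\qquad r(a,b)=\partial_b g(a,b)=\frac{\phi}{2}\min\Big\{\frac1a,\frac a{b^2}\Big\}.$$
The function $N(a,\cdot)$ is concave, and its smallest maximizer is
$$B^{\rm ci}(a)=\begin{cases}\sqrt{\phi a/(2c)}, & a<\phi/(2c),\\ 0, & a\ge\phi/(2c).\end{cases}$$
Note that $r(a,b)>c$ exactly when $b<B^{\rm ci}(a)$, and that $B^{\rm ci}(a)<\phi/(2c)$.

### 2.2 Lotto games with a private budget

Suppose $\mathcal B$ has only a belief $\mu$ on $(0,\infty)$ about the budget of $\mathcal A$. A strategy $F\in\mathbb F(b)$ guarantees $\mathcal B$ the amount
$$\gamma_F(a)=\inf_{F_{\mathcal A}\in\mathbb F(a)}u_{\mathcal B}(F_{\mathcal A},F)$$
against budget $a$. Let $\Gamma(b)=\{\gamma_F:F\in\mathbb F(b)\}$. We take the payoff of $\mathcal B$ to be its security value
$$\pi_{\mathcal B}(\mu,b)=\sup_{\gamma\in\Gamma(b)}\int\gamma\,d\mu. \tag{1}$$
Since the game is constant-sum, this is its payoff in every Bayes–Nash equilibrium. For two types it is the payoff used by Paarporn and Brown. We call this the **hidden** game, and it is our main model.

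In the **exposed** game, the budget of $\mathcal A$ becomes public just before the players allocate. This corresponds to (1) with $\Gamma(b)=\{g(\cdot,b)\}$. Both games have the following properties.

- **(G1)** Each $\gamma\in\Gamma(b)$ is continuous and satisfies $0\le\gamma\le g(\cdot,b)$. Also, $\pi_{\mathcal B}(\delta_a,b)=g(a,b)$.
- **(G2)** If $\gamma\in\Gamma(b)$ and $b'<b$, then some $\gamma'\in\Gamma(b')$ satisfies $\gamma'\ge(b'/b)\gamma$.

In the hidden game, (G1) follows from Theorem 2.1 and the convexity of $\gamma_F$, and (G2) follows by mixing $F$ with the zero allocation. In the exposed game, both follow from the formula for $g$.

## 3. The signaling Lotto game with a build-up phase

The budget $A$ of the signaler has an arbitrary prior $\mathbb P$ on $(0,\infty)$. Fix a horizon $T\ge\phi/c$.

**Stage 1:** Player $\mathcal A$ publicly commits to a *policy*. It then privately observes $A$ and an independent random seed.

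**Stage 2:** Over the dates $\tau\in[0,T]$, player $\mathcal B$ builds a stock $y(\tau)$. The stock starts at zero, never decreases, and grows at rate at most one. The final investment is $B=y(T)$. Meanwhile, $\mathcal A$ sends the messages that its policy prescribes.

**Stage 3:** The Lotto game is played. If $\mu$ is the posterior given all messages and their dates, $\mathcal B$ obtains $\pi_{\mathcal B}(\mu,B)-cB$ and $\mathcal A$ obtains $\phi-\pi_{\mathcal B}(\mu,B)$.

Formally, a policy maps the budget, the seed and the path $y$ to a list of messages with distinct dates in $[0,T]$. The length of the list is bounded by a constant that $\mathcal A$ chooses. Messages dated $\tau$ or earlier may depend on $y$ only through its restriction to $[0,\tau]$. A strategy of $\mathcal B$ specifies an initial path and, after each message, a continuation to follow until the next message arrives. All maps are measurable. A policy and a strategy then determine a unique play.

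A policy is *one-shot* if it sends a single message at date $0$. An investment above $\phi/c$ is never profitable, so under a one-shot policy the horizon does not constrain $\mathcal B$. One-shot policies therefore reproduce the game of Paarporn and Brown, with arbitrary priors and signals.

**Definition 1.** The *optimal payoff* $\Pi^*$ is the supremum of the expected payoff of $\mathcal A$ over all policies and all best responses to them. A policy that attains it is *optimal*.

**Definition 2.** Let $R(\mu)=\max_{b\ge0}\{\pi_{\mathcal B}(\mu,b)-cb\}$, and let $B^*(\mu)$ be the smallest maximizer. These exist by Lemma 5.1 in the hidden game and by continuity in the exposed game. Write $R=R(\mathbb P)$ and $\beta=B^*(\mathbb P)$. The payoff from *silence* is
$$\Pi^{\rm ns}=\phi-R-c\beta .$$
Silence *deters* if $\beta=0$, or equivalently $R=0$.

**Definition 3.** Let $D\in[0,T]$ be a random variable, jointly distributed with $A$. The *timed disclosure* $D$ announces the true budget at date $T-D$ if $y(T-D)=0$, and otherwise sends nothing. Player $\mathcal B$ *complies* if it waits for the announcement and then builds at full speed, ending with $B=D$.

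## 4. Main results

Call a random variable $X\in[0,T]$, jointly distributed with $A$, **feasible** if $\mathbb E N(A,X)\ge R$ and
$$\mathbb E\big[(N(A,X)+cb-\gamma(A))\,\mathbf 1_{\{X<b\}}\big]\ge0\qquad\text{for all } b\in[0,T],\ \gamma\in\Gamma(b). \tag{2}$$
These constraints are linear in the joint law of $(A,X)$. A feasible $D$ is **admissible** if, in addition, $D\le B^{\rm ci}(A)$ and $\mathbb EN(A,D)=R$.

**Theorem 4.1.** *Let $\mathbb P$ be any prior on $(0,\infty)$ and let $c>0$.*

1. *In both the hidden and the exposed game,*
$$\Pi^*=\Pi^{\rm ns}+c\Big(\beta-\min_{X\text{ feasible}}\mathbb EX\Big).$$
*The minimum is attained by an admissible $D$. The timed disclosure $D$ is optimal, and it gives $\mathcal B$ exactly $R$.*
2. *In the hidden game, $\Pi^*$ strictly exceeds the payoff of every one-shot policy if and only if $\mathbb P$ is not a point mass and $\beta>0$. Otherwise $\Pi^*=\Pi^{\rm ns}$.*

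We next identify the optimal dates. Write $\bar A=\mathbb EA$, and let $A_{\min}$ and $A_{\max}$ be the infimum and supremum of the support of $\mathbb P$. We say that resources are **cheap** if
$$0<A_{\min}<A_{\max}<\infty\quad\text{and}\quad c\le\frac{\phi A_{\min}}{2A_{\max}^2}. \tag{3}$$

**Theorem 4.2.** *Consider the hidden game in which $A=A_h$ with probability $p\in(0,1)$ and $A=A_\ell\in(0,A_h)$ otherwise. Then*
$$R=\max\Big\{0,\ \phi-\sqrt{2c\phi\bar A},\ (1-p)\phi-\sqrt{2c\phi(1-p)A_\ell}\Big\}.$$
*Let $d\ge 0$ be the smallest solution of $\mathbb EN(A,\min\{d,B^{\rm ci}(A)\})=R$. In each case below, it is optimal to announce the true budget at the fixed date $T-d$, provided that $\mathcal B$ has built nothing.*

1. *If $c\ge\phi/(2A_h)$, then $(1-p)N(A_\ell,d)=R$ and $\Pi^*=\phi-R-(1-p)cd$.*
2. *If $c\le\phi A_\ell/(2A_h^2)$, then*
$$\Pi^*=\sqrt{\frac{c\phi}2}\left(\sqrt{\bar A}+\sqrt{\big(\sqrt{\bar A}-(1-p)\sqrt{A_\ell}\big)^2-p^2A_h}\right).$$

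For general priors, define
$$\Phi_X(b)=\mathbb E\big[(N(A,X)-N(A,b))\mathbf 1_{\{X<b\}}\big]=\int_0^b\mathbb E\big[(c-r(A,u))\mathbf 1_{\{X<u\}}\big]\,du .$$
In the exposed game, (2) says precisely that $\Phi_X\ge0$. In that game, a **shadow price** for an admissible $D\le\beta$ is a nondecreasing function $\kappa:(0,\beta)\to[c,\infty]$ with two properties.

- **(S1)** For almost every $u$, almost surely, $r(A,u)\le\kappa(u)$ if $D<u$, and $r(A,u)\ge\kappa(u)$ if $D>u$.
- **(S2)** The function $\kappa$ is locally constant on $\{u:\Phi_D(u)>0\}$.

**Theorem 4.3.** *Let $\mathbb P$ be any prior on $(0,\infty)$. Let $\beta$ be the investment under silence in the exposed game, and suppose $\beta>0$.*

1. *In the exposed game, the variable $D$ constructed in (8) below is admissible and has a shadow price. Every admissible $D\le\beta$ with a shadow price is optimal. Moreover,*
$$\Pi^*=\Pi^{\rm ns}+c\,\inf_w J(w),\qquad J(w)=\int_0^\beta\mathbb E\big(1+w(u)(c-r(A,u))\big)_+\,du,$$
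*where $w$ ranges over bounded, nonincreasing, nonnegative functions.*
2. *Each such timed disclosure earns the same payoff in the hidden game. It is optimal there if $A_{\max}\le\beta$ and $\kappa$ is constant on $(0,A_{\max})$. In particular, (8) is optimal in the hidden game whenever resources are cheap.*

**Corollary 4.4.** *Consider the hidden game. Suppose $A_{\max}<\infty$ and $\mathbb P$ has a density that is positive on $(A_{\min},A_{\max})$. Let $m(a)=\mathbb E[A\mid A\le a]$. Assume one of the following:*

- *(a) resources are cheap and $a/m(a)$ is nondecreasing;*
- *(b) $\Pr(A\le a)=(a/A_{\max})^\alpha$ on $(0,A_{\max})$ for some $\alpha>0$, and $c\le\phi\bar A/(2A_{\max}^2)$.*

*Then $D=\sqrt{\phi\, m(A)/(2c)}$ is optimal, and*
$$\Pi^*=\sqrt{c\phi/2}\;\mathbb E\big[A/\sqrt{m(A)}\big].$$
*In case (b), $\Pi^*/\Pi^{\rm ns}=(2\alpha+2)/(2\alpha+1)$.*

When resources are cheap, these gains require the signaler to watch the build-up.

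**Proposition 4.5.** *In the hidden game with cheap resources, no policy whose messages do not depend on $y$ earns more than $\Pi^{\rm ns}=\sqrt{c\phi\bar A/2}$.*

*Discussion of main results:* The two payoffs sum to $\phi-cB$, and the adversary can always secure $R$ by ignoring all messages. The signaler can therefore gain only by reducing investment. The optimal policy lets it keep the entire saving.

The shadow price describes how this is done. When $u$ units of time remain, an adversary that keeps waiting forfeits its $u$-th unit of resources. The signaler stays silent while the return on that unit is below $\kappa(u)$, and speaks once the return exceeds it. Since $\kappa\ge c$, the adversary may forgo units that it would have bought had it known the budget.

For a numerical comparison, take the values $A_h=1.2$, $A_\ell=0.5$ and $\phi=1$ used by Paarporn and Brown, with $p=c=1/2$. Silence earns $0.461$, their bluffing policy earns $0.806$, and the truthful policy earns $0.844$. The truthful policy does better even though it deters less often, with probability $0.5$ rather than $0.7$. With the same budgets and prior and any $c\le0.17$, no one-shot policy helps, while timed disclosure gains about $16\%$. In Corollary 4.4(b) the improvement factor tends to two as $\alpha\to0$.

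Outside the ranges stated above, we do not obtain a closed form for the hidden game. This includes two types with $\phi A_\ell/(2A_h^2)<c<\phi/(2A_h)$. Theorem 4.1 applies there in full, and Theorem 4.3 provides an explicit guarantee.

## 5. Analysis

We first describe the adversary's investment at a fixed belief. We then reduce arbitrary policies to timed disclosures and prove the results in order.

### 5.1 Investment at a fixed belief

Let $L(\mu,b)=\phi\int(1-\frac a{2b})_+\,d\mu(a)$, with the integrand taken to be zero when $b=0$. The next lemma uses the standard concave-majorant argument for Lotto games.

**Lemma 5.1.** *In the hidden game, the following hold.*

1. *For $b>0$, some $\gamma\in\Gamma(b)$ satisfies $\gamma(a)\ge\phi(1-\frac a{2b})_+$ for all $a$. This lower bound equals $g(a,b)$ if and only if $a\le b$.*
2. *The functions $\pi_{\mathcal B}(\mu,b)-cb$ and $L(\mu,b)-cb$ of $b$ have the same maximum and the same smallest maximizer.*

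*Proof.* Let $x_{\mathcal B,j}$ be uniform on $[0,2bv_j/\phi]$. Then $\mathcal A$ earns at most $\phi x_{\mathcal A,j}/(2b)$ on battlefield $j$, which gives the lower bound. The bound equals $g(a,b)$ for $a\le b$. For $a>b$, we have $b/(2a)>(1-a/(2b))_+$. This proves part 1, and shows that $\pi_{\mathcal B}\ge L$.

For part 2, fix $F\in\mathbb F(b)$ and set
$$G(x)=\sum_j\frac{v_j}\phi\Pr(x_{\mathcal B,j}\le v_jx/\phi).$$
This is a distribution function with $\int_0^\infty(1-G)\le b$. By playing $x_{\mathcal A,j}=v_jZ/\phi$ with $\mathbb EZ\le a$, player $\mathcal A$ earns $\phi\,\mathbb EG(Z)$. Hence $\gamma_F\le\phi(1-\hat G)$, where $\hat G$ is the least concave majorant of $G$ on $[0,\infty)$.

A concave distribution function is a mixture of uniform ones. So for $a>0$ we can write $1-\hat G(a)=\mathbb E(1-\frac a{2Y})_+$, where $Y\ge0$ and $\mathbb EY=\int_0^\infty(1-\hat G)\le b$. Therefore
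$$\int\gamma_F\,d\mu-cb\le\mathbb E[L(\mu,Y)-cY]. \tag{4}$$
The function $L(\mu,\cdot)$ is bounded and continuous, so $L(\mu,b)-cb$ has a smallest maximizer $b^\circ$. By (4), the two maxima agree and both are attained at $b^\circ$.

Finally, suppose $b<b'<b^\circ$. Markov's inequality gives $\Pr(Y\le b')\ge1-b/b'$. The right side of (4) is then below the maximum by an amount independent of $F$, so $b$ is not a maximizer. ∎

### 5.2 Reduction to timed disclosures

The three lemmas in this subsection hold in both games.

**Lemma 5.2.** *Under any policy and any best response, the final investment $B$ is feasible, and the expected payoff $W$ of $\mathcal B$ satisfies $R\le W\le\mathbb EN(A,B)$.*

*Proof.* Player $\mathcal B$ can ignore all messages, so $W\ge R$. The upper bound follows from (G1), since $B$ is determined by the messages.

Define the *ceiling* $C(\tau)=y(\tau)+T-\tau$, which is the largest investment still attainable. It is continuous and nonincreasing, with $C(0)=T$ and $C(T)=B$. Fix $b\le T$ and $\gamma\in\Gamma(b)$. Consider the deviation that follows the given strategy until the ceiling is about to fall below $b$, and from then on builds at full speed.

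Messages cannot depend on the future of the path, so the two plays agree up to that moment. On the event $\{B\ge b\}$ of the original play, the moment never comes, and the play and the posterior are unchanged. On $\{B<b\}$, player $\mathcal B$ ends with $b$ and knows that this event has occurred. By (1), its expected payoff on this event is at least $\mathbb E[(\gamma(A)-cb)\mathbf 1_{\{B<b\}}]$.

By (G1), its original payoff on the same event is at most $\mathbb E[N(A,B)\mathbf 1_{\{B<b\}}]$. The deviation is not profitable, which gives (2). ∎

We will repeatedly use the following consequence of (G1):
$$N(a,B^{\rm ci}(a))+cb-\gamma(a)\ge0\qquad\text{for all }\gamma\in\Gamma(b). \tag{5}$$
In particular, $B^{\rm ci}(A)$ is feasible.

**Lemma 5.3.** *If $X$ is feasible, then $D=\min\{d,X,B^{\rm ci}(A)\}$ is admissible for some constant $d\in[0,T]$. Any $d$ with $\mathbb EN(A,D)=R$ will do.*

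*Proof.* Let $X_1=\min\{X,B^{\rm ci}(A)\}$, so that $N(A,X_1)\ge N(A,X)$. Replacing $X$ by $X_1$ does not lower the integrand of (2) on $\{X<b\}$. On $\{X_1<b\le X\}$ the new integrand is nonnegative by (5). Hence $X_1$ is feasible.

The function $d\mapsto\mathbb EN(A,\min\{d,X_1\})$ is continuous. It vanishes at $0$ and is at least $R\ge0$ at $T$, so it equals $R$ at some $d$. For $b\le d$, constraint (2) is the same for $D$ as for $X_1$. For $b>d$, it reads $R\ge\mathbb E\gamma(A)-cb$, which holds by the definition of $R$. ∎

**Lemma 5.4.** *If $D\le B^{\rm ci}(A)$ satisfies (2), then compliance is a best response to the timed disclosure $D$. It gives $\mathbb EN(A,D)$ to $\mathcal B$ and $\phi-\mathbb Eg(A,D)$ to $\mathcal A$.*

*Proof.* The payoffs under compliance follow from (G1). Consider any strategy of $\mathcal B$. Let $T-b$ be the last date at which its initial path is zero, and let $b'\le b$ be the endpoint of that path. The announcement is made exactly when $D\ge b$.

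If it is made, $\mathcal B$ can build at most $D$. Since $N(A,\cdot)$ increases on $[0,D]$, it earns at most $N(A,D)$.

If it is not made, $\mathcal B$ ends with $b'$. Its expected payoff on this event is
$$\sup_{\gamma\in\Gamma(b')}\mathbb E[(\gamma(A)-cb')\mathbf 1_{\{D<b\}}].$$
On $\{D<b'\}$, apply (2) at $b'$. On $\{b'\le D<b\}$, use $\gamma(A)-cb'\le N(A,b')\le N(A,D)$. Together, these bound the supremum by $\mathbb E[N(A,D)\mathbf 1_{\{D<b\}}]$. So no strategy earns more than $\mathbb EN(A,D)$. ∎

### 5.3 Proof of Theorem 4.1

**Part 1.** The laws on $(0,\infty)\times[0,T]$ with first marginal $\mathbb P$ form a weakly compact set. We check that the feasible laws form a closed subset.

The function $N$ is bounded and continuous on this space, so $\mathbb EN\ge R$ passes to limits. By (G1), so does (2) whenever $b$ is not an atom of the limiting $X$. If $b>0$ is an atom, take non-atoms $b'\uparrow b$ and use (G2) and dominated convergence. The constraint at $b=0$ is vacuous.

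The feasible set is thus nonempty and compact, and the minimum of $\mathbb EX$ is attained. By Lemma 5.3, it is attained by an admissible $D$. By Lemma 5.2, every policy and best response give $\mathcal A$ the payoff
$$\phi-W-c\,\mathbb EB\le\phi-R-c\,\mathbb ED. \tag{6}$$
By Lemma 5.4, the timed disclosure $D$ attains the right side and gives $\mathcal B$ the payoff $R$.

**Part 2.** If $\beta=0$, then $\Pi^{\rm ns}=\phi$, which cannot be improved. If $\mathbb P=\delta_a$, admissibility forces $D=B^{\rm ci}(a)=\beta$. In both cases $\Pi^*=\Pi^{\rm ns}$.

Now suppose that $\mathbb P$ is not a point mass, that $\beta>0$, and that some one-shot policy attains $\Pi^*$. We determine its form and then improve on it.

*Step 1: the form of the policy.* Let $\mu$ be the random posterior. We may take $B=B^*(\mu)$, because this is the best response that $\mathcal A$ prefers. Equality in (6) means that $W=R$ and that $B$ minimizes the mean among feasible variables. By Lemma 5.3, $B$ is then itself admissible. Lemma 5.1 gives
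$$\mathbb EN(A,B)=R=W=\mathbb E\Big[\phi\Big(1-\frac A{2B}\Big)_+-cB\Big].$$
By the equality condition in that lemma, $A\le B\le B^{\rm ci}(A)$ almost surely on $\{B>0\}$.

Fix a posterior $\mu$ with $B>0$ under which these inequalities hold, and let $\bar a$ be its mean. We have $L(\mu,b)\ge\phi(1-\bar a/(2b))$ for all $b>0$, with equality at $b=B$. Thus $B$ maximizes $\phi(1-\bar a/(2b))-cb$, and $B^2=\phi\bar a/(2c)$. But $B^2\le\phi A/(2c)$ holds $\mu$-almost surely. So $\mu$ is a point mass, and $B=B^{\rm ci}(A)$ is the unique optimal investment at $\mu$.

Next, $\mathbb ER(\mu)=W=R=\mathbb E[L(\mu,\beta)-c\beta]$. Hence $\beta$ maximizes $L(\mu,b)-cb$ for almost every $\mu$. On $\{B>0\}$ it follows that
$$B=\beta<\frac{\phi}{2c},\qquad A=a_0:=\frac{2c\beta^2}{\phi}.$$
Let $q=\Pr(B>0)$, so that $R=qN(a_0,\beta)$. We have $q>0$ because $R>0$, and $q<1$ because $\mathbb P$ is not a point mass.

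Let $\nu$ be the law of $A$ given $B=0$. Averaging over the posteriors with $B=0$ gives
$$\pi_{\mathcal B}(\nu,b)\le cb\ \text{ for all }b,\qquad L(\nu,\beta)=c\beta .$$
Any $a\ge\phi/(2c)$ exceeds $\beta$, and so satisfies $\phi(1-\frac a{2\beta})_+<g(a,\beta)\le c\beta$. Therefore $\nu$ gives positive mass to $(0,\phi/(2c))$, and
$$\theta:=\int N\big(a,\min\{\beta/2,B^{\rm ci}(a)\}\big)\,d\nu(a)>0 .$$

*Step 2: an improvement.* Take a small $\delta\in(0,\beta/2)$ and put $\varepsilon=\delta^{3/2}$. On $\{B>0\}$, let $X=\beta-\delta$. On $\{B=0\}$, use an independent coin to set $X=\min\{\beta-\delta,B^{\rm ci}(A)\}$ with probability $\varepsilon$, and $X=0$ otherwise.

The function $N(a_0,\cdot)$ is smooth near its maximizer $\beta$. Thus, for small $\delta$,
$$\mathbb EN(A,X)\ge R-O(\delta^2)+(1-q)\theta\varepsilon\ge R,$$
$$\mathbb EX\le q(\beta-\delta)+\varepsilon\beta<q\beta=\mathbb EB .$$
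The first inequality gives (2) for $b>\beta-\delta$. For $b\le\beta-\delta$, the event $\{X<b\}$ has two parts. On the part where the coin assigned $X=0$, the budget has law $\nu$, and the contribution to (2) is nonnegative since $\pi_{\mathcal B}(\nu,b)\le cb$. On the other part $X=B^{\rm ci}(A)$, and (5) applies.

So $X$ is feasible and $\mathbb EX<\mathbb EB$, which is a contradiction. ∎

### 5.4 Proofs of Theorem 4.2 and Proposition 4.5

**Lemma 5.5.** *Suppose resources are cheap, and let $b_{\min}=\sqrt{\phi A_{\min}/(2c)}$. Then $A_{\max}\le b_{\min}\le B^{\rm ci}(A)$, and every feasible $X$ satisfies $X\ge b_{\min}$ almost surely.*

*Proof.* Condition (3) gives $A_{\max}\le b_{\min}$ and $A_{\max}<\phi/(2c)$, and hence the first claim. By Lemma 5.1, some $\gamma\in\Gamma(b_{\min})$ equals $g(\cdot,b_{\min})$ on the support of $\mathbb P$. For this $\gamma$, the integrand of (2) is strictly negative on $\{X<b_{\min}\}$. That event must therefore be null. ∎

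*Proof of Theorem 4.2.* We have $L(\mathbb P,b)=\max_S\phi\,\mathbb E[(1-\frac A{2b})\mathbf 1_{\{A\in S\}}]$, where $S$ ranges over $\varnothing$, $\{A_\ell\}$ and $\{A_\ell,A_h\}$. Subtracting $cb$ and maximizing over $b$ gives the formula for $R$.

By (5) and Lemma 5.3, $D_0=\min\{d,B^{\rm ci}(A)\}$ is admissible. The fixed-date policy induces this investment. Waiting for the announcement gives $\mathcal B$ the payoff $R$, while starting early forfeits the announcement and gives at most $R$.

In each of the two cases, all admissible variables agree on one type. In the first case they are zero on $A_h$, because $B^{\rm ci}(A_h)=0$. In the second they equal $B^{\rm ci}(A_\ell)$ on $A_\ell$, by Lemma 5.5.

The condition $\mathbb EN(A,D)=R$ then fixes $\mathbb E[N(a,D)\mid A=a]$ for the other type $a$. The function $N(a,\cdot)$ is concave and strictly increasing on $[0,B^{\rm ci}(a)]$. By Jensen's inequality, $\mathbb E[D\mid A=a]$ is smallest when $D$ is constant on that type. Hence $D_0$ is optimal. It remains to compute the payoffs.

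**Case 1: $c\ge\phi/(2A_h)$.** Here $\mathbb ED_0=(1-p)d$ and $(1-p)N(A_\ell,d)=R$. The payoff follows from (6).

**Case 2: $c\le\phi A_\ell/(2A_h^2)$.** Lemma 5.5, applied to silence, gives $\beta\ge A_h$. Hence $R=\phi-\sqrt{2c\phi\bar A}$. Put $s=(\sqrt{\bar A}-(1-p)\sqrt{A_\ell})/p$. The equation for $d$ becomes
$$\frac{\phi A_h}{2d}+cd=s\sqrt{2c\phi},$$
whose smaller root is $d=\sqrt{\phi/(2c)}\,\big(s-\sqrt{s^2-A_h}\big)$. Substituting into $\Pi^*=p\phi A_h/(2d)+(1-p)\sqrt{c\phi A_\ell/2}$ gives the stated formula. ∎

*Proof of Proposition 4.5.* By Lemmas 5.2 and 5.5, $B\ge A_{\max}$. At all such investments, $\pi_{\mathcal B}(\mu,b)=\int g(a,b)\,d\mu$ by Lemma 5.1.

Player $\mathcal B$ can replace its ceiling $C$ by $\min\{T,C+\varepsilon\}$ without changing the messages. Letting $\varepsilon\downarrow0$ gives $\mathbb E[(r(A,B)-c)\mathbf 1_{\{B<T\}}]\le0$. Since $r(A,T)\le\phi/(2T)<c$, we obtain $\mathbb Er(A,B)\le c$. By the Cauchy–Schwarz inequality, the payoff of $\mathcal A$ is
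$$\mathbb E\frac{\phi A}{2B}=\mathbb E\sqrt{\frac{\phi A}2\,r(A,B)}\le\sqrt{\frac{c\phi\bar A}2}.$$
Under silence, $B=\sqrt{\phi\bar A/(2c)}$ and equality holds. ∎

### 5.5 Proof of Theorem 4.3

Steps 1–4 concern the exposed game. We abbreviate $r=r(A,u)$. It is integrable in $(A,u)$, because $\int_0^\beta r\,du\le\phi$.

**Step 1: an upper bound.** Let $w\ge0$ be bounded and nonincreasing. For $s\ge 0$, let $e_s$ be the length of the interval $\{u\in(0,\beta):w(u)>s\}$. By Fubini's theorem,
$$\int_0^\beta w(u)\,\mathbb E[(c-r)\mathbf 1_{\{X<u\}}]\,du=\int_0^\infty\Phi_X(e_s)\,ds. \tag{7}$$
This is nonnegative for feasible $X$. Hence
$$\beta-\mathbb EX\le\int_0^\beta\Pr(X<u)\,du\le\int_0^\beta\mathbb E\big[(1+w(c-r))\mathbf 1_{\{X<u\}}\big]\,du\le J(w).$$

**Step 2: a shadow price certifies optimality.** Let $D\le\beta$ be admissible with shadow price $\kappa$. Set $w_M=\min\{M,1/(\kappa-c)\}$, with $1/0=\infty$ and $1/\infty=0$.

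On $\{D<u\}$, (S1) gives $1+w_M(c-r)\ge0$. On $\{D>u\}$ we have $r\ge\kappa$, and also $r>c$ because $u<B^{\rm ci}(A)$. On that event, therefore,
$$(1+w_M(c-r))_+\le\mathbf 1_{\{c<r<c+1/M\}}.$$

Moreover, (7) vanishes for $X=D$ and $w=w_M$. Indeed, $\Phi_D(0)=0$, and $\Phi_D(\beta)=\mathbb EN(A,D)-R=0$. If $0<e_s<\beta$, then $\kappa$ is not locally constant at $e_s$, so $\Phi_D(e_s)=0$ by (S2). It follows that
$$J(w_M)\le\beta-\mathbb ED+\int_0^\beta\Pr(c<r<c+1/M)\,du .$$
The last term tends to zero as $M\to\infty$. With Step 1 and Theorem 4.1, this proves that $D$ is optimal and gives the formula for $\Pi^*$, once such a $D$ is shown to exist.

**Step 3: the construction.** We first break ties in $r$. Let $V$ be uniform on $(0,\beta)$ and $\xi$ uniform on $(0,1)$, with $A,V,\xi$ independent. Let $H$ be the distribution function of $r(A,V)$, and let $Q(k)=\inf\{x:H(x)\ge k\}$. Define
$$z(u)=(1-\xi)\,H\big(r(A,u)-\big)+\xi\,H\big(r(A,u)\big).$$
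This is the distributional transform: $z(V)$ is uniform on $(0,1)$, and $r(A,V)=Q(z(V))$ almost surely [Rüschendorf, 2009]. The function $z(u)$ is nonincreasing in $u$, because $r(A,u)$ is.

Put $k_0=H(c)$. Then $k_0<1$, since $\beta>0$. Up to a null set, $z(u)\le k_0$ if and only if $r\le c$. For $k\in[k_0,1]$, define
$$\Psi_k(b)=\int_0^b\mathbb E\big[(c-r)\mathbf 1_{\{z(u)\le k\}}\big]\,du,$$
and let $b_k$ be the largest minimizer of $\Psi_k$ on $[0,\beta]$.

For $k<k'$, the difference $\Psi_{k'}-\Psi_k$ is nonincreasing, so $b_k\le b_{k'}$. Also $\Psi_1(b)=-\mathbb EN(A,b)$, so $b_1=\beta$. As in isotonic regression [Barlow et al., 1972], we build a monotone function from these level sets. For $u\in(0,\beta)$, set
$$K(u)=\inf\{k\in[k_0,1]:b_k\ge u\},\qquad \kappa(u)=\max\{c,Q(K(u))\},$$
and define
$$D=\inf\{u\in(0,\beta):z(u)\le K(u)\}, \tag{8}$$
with $D=\beta$ if the set is empty.

Since $z$ is nonincreasing and $K$ is nondecreasing, we have $z(u)\le K(u)$ for $u>D$ and $z(u)>K(u)$ for $u<D$. This gives (S1). If $B^{\rm ci}(A)<u<\beta$, then $r\le c$, so $z(u)\le k_0\le K(u)$. Hence $D\le B^{\rm ci}(A)$.

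We also claim that $z(V)\ne K(V)$ almost surely. For fixed $(A,\xi)$, the set $\{u:z(u)=K(u)\}$ is an interval on which both functions are constant. If it has positive length, their common value is one of the countably many values that $K$ takes on a nondegenerate interval. The uniform variable $z(V)$ avoids these values almost surely, which proves the claim.

**Step 4: the constraints hold.** We show that
$$\Phi_D\ge0\ \text{ on }[0,\beta],\qquad\Phi_D(b_k)=0\ \text{ for all }k\in[k_0,1]. \tag{9}$$
The function $\Psi_{k_0}$ is nondecreasing, so it vanishes on $[0,b_{k_0}]$. On that interval $K=k_0$, and hence $\Phi_D=\Psi_{k_0}=0$.

Take a partition $k_0<k_1<\dots<k_I=1$ of mesh at most $\delta$, and write $t_i=b_{k_i}$. On $(t_{i-1},t_i)$ we have $k_{i-1}\le K\le k_i$. So on any subinterval of $[t_{i-1},t_i]$, the increment of $\Phi_D$ differs from the increments of both $\Psi_{k_{i-1}}$ and $\Psi_{k_i}$ by at most
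$$\varepsilon_i=\int_{t_{i-1}}^{t_i}\mathbb E\big[|c-r|\,\mathbf 1_{\{|z(u)-K(u)|\le\delta\}}\big]\,du .$$
Because $t_{i-1}$ minimizes $\Psi_{k_{i-1}}$,
$$\Phi_D(b)-\Phi_D(t_{i-1})\ge-\varepsilon_i\qquad\text{for }b\in[t_{i-1},t_i].$$
Because $t_i$ minimizes $\Psi_{k_i}$,
$$\Phi_D(t_i)-\Phi_D(t_{i-1})\le\varepsilon_i .$$
Summing gives $\Phi_D\ge-\sum_i\varepsilon_i$ on $[0,\beta]$, and $\Phi_D(t_j)\le\sum_i\varepsilon_i$ for each $j$. By the last claim of Step 3 and dominated convergence, $\sum_i\varepsilon_i\to0$ as $\delta\to0$. Any given $k$ can be included in all the partitions, so (9) follows.

Taking $k=1$ in (9) gives $\mathbb EN(A,D)=R$. For $b>\beta$, we have $\Phi_D(b)=R-\mathbb EN(A,b)\ge0$. Thus $D$ is admissible.

Finally, if $\Phi_D(u)>0$, then by (9) some neighborhood of $u$ contains no $b_k$. The function $K$ is constant there, which gives (S2). This completes part 1.

**Step 5: the hidden game.** By (G1), constraint (2) for the exposed game implies (2) for the hidden game. Lemma 5.4 then shows that $D$ earns the same payoff in both.

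Suppose $A_{\max}\le\beta$ and $\kappa$ is constant on $(0,A_{\max})$. By (G1) and Lemma 5.1, the hidden payoff $\pi_{\mathcal B}(\mathbb P,b)$ is at most the exposed one, with equality for $b\ge A_{\max}$. So $R$ and $\beta$ are the same in the two games, and $D$ is admissible in the hidden game.

Let $X$ be feasible in the hidden game. Lemma 5.1 gives $\Phi_X(b)\ge0$ for $b\in[A_{\max},T]$. For $w=w_M$, every $e_s$ lies in $\{0\}\cup[A_{\max},\beta]$, so (7) is still nonnegative. Steps 1 and 2 then give $\mathbb EX\ge\mathbb ED$, and $D$ is optimal by Theorem 4.1.

If resources are cheap, then $r>c$ for all $u<b_{\min}$ by Lemma 5.5. Hence $\beta\ge b_{\min}$, and $\Psi_{k_0}$ vanishes on $[0,b_{\min}]$. This gives $b_{k_0}\ge b_{\min}\ge A_{\max}$, so the constructed $\kappa$ is constant on $(0,A_{\max})$. ∎

### 5.6 Proof of Corollary 4.4

In case (b), $m(a)=\alpha a/(\alpha+1)$. So in both cases $a/m(a)$ is nondecreasing and $c\le\phi\bar A/(2A_{\max}^2)$. The latter implies $A_{\max}<\phi/(2c)$.

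Let $d(a)=\sqrt{\phi\, m(a)/(2c)}$ and $D=d(A)$. The function $d$ is continuous and strictly increasing, and $d(a)\le B^{\rm ci}(a)$. The ratio $a/d(a)$ is increasing and is at most one at $A_{\max}$, so $a\le d(a)$ throughout. Also, $\mathbb Er(A,u)$ equals $c$ at $u=d(A_{\max})$ and exceeds $c$ for smaller $u$. Thus $\beta=d(A_{\max})\ge A_{\max}$.

At $u=d(a)$, we have
$$\mathbb E[(c-r(A,u))\mathbf 1_{\{D<u\}}]=\Pr(A<a)\Big(c-\frac{\phi\, m(a)}{2u^2}\Big)=0 .$$
Hence $\Phi_D=0$ on $[0,\beta]$, and $D$ is admissible in the exposed game.

Define $\kappa(d(a))=r(a,d(a))=ca/m(a)$, and let $\kappa=c$ below the range of $d$. This function is nondecreasing. If $d(a)<u$, then
$$r(a,u)\le r(a,d(a))=\kappa(d(a))\le\kappa(u),$$
and the inequalities reverse if $d(a)>u$. So (S1) holds, and (S2) is vacuous.

In case (a), $\kappa=c$ on $(0,b_{\min})$, which contains $(0,A_{\max})$. In case (b), $\kappa$ is constant everywhere. By Theorem 4.3, $D$ is optimal in the hidden game, with payoff $\mathbb E[\phi A/(2d(A))]$ as claimed.

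In case (b), the ratio follows from $\Pi^{\rm ns}=\sqrt{c\phi\bar A/2}$, $\bar A=\frac{\alpha}{\alpha+1}A_{\max}$ and $\mathbb E\sqrt A=\frac{2\alpha}{2\alpha+1}\sqrt{A_{\max}}$. ∎

## 6. Conclusion

When an adversary needs time to arm and can be watched while it does so, a committed signaler has no need to bluff. One truthful announcement, offered in return for restraint, is optimal for every prior on positive budgets. It strictly improves on every one-shot policy whenever the budget is uncertain and silence fails to deter.

We found the optimal dates explicitly for the exposed game, for the hidden game with cheap resources, and for two types when the high type deters. Two questions remain open: an explicit solution of the hidden game in the other cases, and how much of the gain survives when the build-up is observed with noise.
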